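# The Complexity of Learning Halfspaces with Single-Index Instance- and Label-dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded Instance- and Label-dependent label Noise (BILN) can be removed by distilling examples from an estimate of the noisy posterior, but the cost of computing that estimate has been unknown. We determine this cost when each noise rate is an unknown Lipschitz, piecewise monotone function of an unknown linear form. For halfspaces with margin $\gamma$ in $\mathbb R^d$ and any feature distribution, we estimate the noisy posterior to accuracy $\epsilon$ in time $d\cdot\exp(O(\log\frac1\gamma\log\frac1\epsilon))$. If the two noise bounds sum to less than one, this yields the Bayes optimal classifier to error $\epsilon$ without expert labels. The best previous guarantee we know is exponential in $1/\gamma$. We prove a matching lower bound for all statistical query algorithms, even when the noise rate is nearly constant. Thus smooth instance dependence already rules out polynomial complexity in that model, yet it costs only quasi-polynomial time.

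## 1. Introduction

Large training sets are rarely labeled with care, and their errors are not spread evenly. A blurred image or an unusual document is mislabeled more often than a typical one. The features that make an example hard to annotate can also differ from the features that determine its class. A learner has to separate these two effects from a single label per example.

Under *random classification noise* (RCN) and *class-conditional noise* (CCN), the flip probability ignores the instance. Cheng et al. (2020) studied *bounded instance- and label-dependent noise* (BILN), in which it may vary with the instance. They showed that thresholding the noisy posterior $\tilde\eta(x)$ produces *distilled examples*, whose labels agree with the Bayes optimal classifier. Their analysis takes $\tilde\eta$ as given. Their experiments fit it by logistic regression and generate each noise rate as a scaled sigmoid of an unrelated linear form. Even for this noise, we know of no efficient distribution-free method that is guaranteed to approach $\tilde\eta$ or the Bayes optimal classifier.

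In this paper, we allow any Lipschitz link with a bounded number of monotone pieces in place of the sigmoid, and call the model *single-index BILN*. Our main result is that learning $\gamma$-margin halfspaces to error $\epsilon$ in this model has complexity

$$\exp\Big(\Theta\big(\log(1/\gamma)\,\log(1/\epsilon)\big)\Big).$$

The upper bound is the running time, up to a factor $d$, of an algorithm that knows neither the links nor the directions. The lower bound holds for every statistical query (SQ) algorithm, a class that includes ours, provided neither of $\gamma,\epsilon$ is exponentially smaller than the other. We also show that the problem becomes exponentially hard without a margin, and that our posterior estimator is optimal for the sigmoid noise of Cheng et al.

**Related Works:** Halfspaces are learnable in polynomial time under RCN (Bylander, 1994; Blum et al., 1998). Menon et al. (2018) handled noise that depends on the instance through the target's own score. Our noise directions are unrelated to the target. Statistical limits of instance-dependent noise were studied by Im & Grigas (2023) and Zhu et al. (2024).

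For arbitrary noise rates bounded by $\rho_{\max}<1/2$, known as Massart noise, polynomial-time algorithms reach noisy risk $\rho_{\max}+\epsilon$ (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024). This does not give consistency unless the rate is constant. Consistency is available under special marginals (Awasthi et al., 2015; Diakonikolas et al., 2022), or through agnostic learning in time exponential in $1/\gamma$ (Shalev-Shwartz et al., 2011). Super-polynomial SQ lower bounds are known for Massart noise (Chen et al., 2020; Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022). They use the freedom to choose an irregular noise function and do not cover our model.

Our algorithm follows the level-by-level fitting of Kalai (2007) and of multicalibration (Hébert-Johnson et al., 2018), with the random features of Rahimi & Recht (2007). Its analysis builds on the polynomials of Newman (1964) and Beigel et al. (1995), which Klivans & Servedio (2008) used to learn intersections of halfspaces with a margin. The new difficulty is that the level sets of a noise rate have no margin.

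Our lower bound uses the hidden-direction method (Diakonikolas et al., 2017; 2023), analyzed with spherical harmonics as in Klartag & Regev (2011). It also uses a two-parameter form of Sherstov's (2013) degree bound for intersections of two halfspaces, which we prove directly. For such intersections, Diakonikolas et al. (2025a) gave a quasi-polynomial lower bound against correlational queries only. Handling all queries requires hiding the feature distribution as well. We do so using a region whose labels follow the null distribution, a device that also appears in Diakonikolas et al. (2025b).

**Organization:** Sec. 2 defines the problem. Sec. 3 presents the algorithm and its guarantees, Sec. 4 gives the lower bounds, and Sec. 5 concludes. The proofs are in the supplementary material at the end.

## 2. Problem Setup

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and let $X\in\mathcal X$ have an arbitrary distribution. The clean label is $Y=h^*(X)=\operatorname{sgn}(w^\top X)$ for an unknown unit vector $w$, with $\operatorname{sgn}(0)=1$. The distribution has *margin* $\gamma$ if $|w^\top X|\ge\gamma$ almost surely. The error of a classifier is $\operatorname{err}(h)=P(h(X)\ne Y)$.

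The learner observes i.i.d. copies of $(X,\widetilde Y)$, with noise rates $\rho_y(x)=P(\widetilde Y=-y\mid X=x,Y=y)$. Put $Z=\mathbf 1[\widetilde Y=+1]$. The noisy posterior is

$$\tilde\eta(x)=\mathbb E[Z\mid X=x]=\begin{cases}1-\rho_{+1}(x),&h^*(x)=+1,\\ \rho_{-1}(x),&h^*(x)=-1.\end{cases}$$

We write $\|\cdot\|_2$ for the $L^2$ norm under the law of $X$.

**Assumption 1 (single index).** For $y=\pm1$, we have $\rho_y(x)=\lambda_y(v_y^\top x)$ with $\|v_y\|\le1$. The link $\lambda_y:[-1,1]\to[0,1]$ is $R$-Lipschitz, where $R\ge1$, and $[-1,1]$ splits into at most $k$ intervals on each of which it is monotone.

The case $k=1$ includes RCN, CCN and sigmoid noise. The case $k=2$ includes noise that peaks along an unknown hyperplane. For classification we also need a gap.

**Assumption 2 (gap).** The rates satisfy $\rho_y(x)\le\rho_{y\max}$, where $\rho_{+1\max}+\rho_{-1\max}\le1-\Delta$ for some $\Delta>0$.

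If the bounds sum to at least one, both clean labels at a point can produce the same noisy distribution, so noisy data cannot identify $h^*$. Posterior estimation will not need Assumption 2.

A *statistical query* with tolerance $\tau$ is a function $\varphi(x,\tilde y)\in[-1,1]$, answered by any number within $\tau$ of its mean (Kearns, 1998). A task has *SQ complexity at least $Q$* if no randomized algorithm making at most $Q$ queries of tolerance $1/Q$ succeeds with probability $2/3$ on every instance, for all valid answers.

## 3. Learning with Single-Index BILN

Sec. 3.1 reduces the estimation of $\tilde\eta$ to the existence of certain test polynomials, and Sec. 3.2 constructs them. Sec. 3.3 uses the estimate to distill examples. Sec. 3.4 removes the need to know the noise bounds.

### 3.1 Estimating the Noisy Posterior by Calibration

The algorithm maintains a predictor with finitely many values. On each of its level sets, it removes the correlation between the residual and a random feature. Write $\bar x=(x,\sqrt{1-\|x\|^2})$.

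> **Algorithm 1: Estimating the noisy posterior**
>
> **Input:** an integer $S\ge1$ and a confidence parameter $\delta$.
>
> 1. Set $\alpha=e^{-4S}/5$, $M=\lceil4/\alpha^2\rceil$, $\mathcal G=\{0,1/M,\dots,1\}$ and $p\equiv0$.
> 2. Repeat $(M+1)\lceil\alpha^{-1}\log((M+1)/\delta)\rceil$ times:
>    - Draw $\omega\sim\mathcal N(0,S I_{d+1})$ and $b$ uniform on $[0,2\pi]$. Let $\phi(x)=\cos(\omega^\top\bar x+b)$.
>    - For each $a\in\mathcal G$, obtain $\hat c_a$ within $\frac{\alpha}{4(M+1)}$ of $c_a=\mathbb E\big[(Z-a)\phi(X)\mathbf 1[p(X)=a]\big]$.
>    - If $\sum_a|\hat c_a|\ge\alpha$, replace $p(x)$ by the point of $\mathcal G$ nearest to $p(x)+\frac\alpha2\operatorname{sgn}(\hat c_{p(x)})\phi(x)$.
> 3. Return $\hat\eta=p$.

The algorithm makes $e^{O(S)}\log(1/\delta)$ queries of tolerance $e^{-O(S)}$. By Hoeffding's inequality, at the cost of another $\delta$ in failure probability, they can be answered from samples in $d\,e^{O(S)}\log^2(1/\delta)$ arithmetic operations.

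The *weight* of a polynomial is the least value of $\sum|c|$ over its representations as a sum of terms $c\prod_i u_i^\top x$ with $\|u_i\|\le1$. Weight is subadditive and submultiplicative, and it bounds the polynomial on $\mathcal X$. A polynomial has *size at most $S$* if its degree is at most $S$ and its weight is at most $e^S$.

**Lemma 1.** Suppose there are polynomials $t_a$, $a\in[0,1]$, of size at most $S$ such that every finitely valued $p:\mathcal X\to[0,1]$ with $\|\tilde\eta-p\|_2>\epsilon$ satisfies

$$\mathbb E\big[(\tilde\eta(X)-p(X))\,t_{p(X)}(X)\big]\ge e^{-S/2}.$$

Then Algorithm 1 achieves $\|\hat\eta-\tilde\eta\|_2\le\epsilon$ with probability at least $1-\delta$.

The polynomials appear only in the analysis, so they may depend on the unknown model.

### 3.2 Constructing Test Polynomials

We want $t_a$ to have the sign of $\tilde\eta-a$. Rational approximation gives such a polynomial on points that are far from the decision boundary and from the relevant level sets of the noise rates. However, any amount of mass may lie near those level sets, where that polynomial can have the wrong sign and a very large magnitude. We multiply it by a factor that vanishes there to high order. A second polynomial, of degree at most $k$, then recovers the signal that this factor suppresses.

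Fix $\epsilon,\gamma\in(0,1/2]$ and put $\beta=\epsilon^{k+1}/(2R)^k$.

**Lemma 2.** Under Assumption 1, for every $a\in[0,1]$ there is a polynomial $t_a$ of size $O(k^2\log\frac1\gamma\log\frac R\epsilon)$ such that, for all $x\in\mathcal X$,

$$(\tilde\eta(x)-a)\,t_a(x)\ \ge\ \frac{|\tilde\eta(x)-a|^{k+1}}{(2R)^k}-\frac\beta4-\mathbf 1\big[|w^\top x|<\gamma\big].$$

Combining the two lemmas gives the upper bound.

**Theorem 1.** Suppose Assumption 1 holds and $P(|w^\top X|<\gamma)\le\beta/4$. For an absolute constant $C$, run Algorithm 1 with

$$S=\big\lceil Ck^2\log(1/\gamma)\log(R/\epsilon)\big\rceil.$$

Then $\|\hat\eta-\tilde\eta\|_2\le\epsilon$ with probability at least $1-\delta$.

A hard margin is not required. If $w^\top X$ has density at most $K$, one can take $\gamma=\beta/(8K)$. For fixed $k$, the time is then quasi-polynomial in $KR/\epsilon$.

### 3.3 Collecting Distilled Examples without Experts

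Let $\theta^*=(1-\rho_{+1\max}+\rho_{-1\max})/2$. Under Assumption 2, $h^*(x)(\tilde\eta(x)-\theta^*)\ge\Delta/2$ for every $x$. Thresholding $\hat\eta$ therefore distills almost every example.

**Corollary 1.** Suppose Assumptions 1 and 2 hold, the margin is $\gamma$, and the noise bounds are known. From noisy examples alone, with probability at least $0.9$, one can find $h$ with $\operatorname{err}(h)\le\epsilon$ in time

$$d\cdot\exp\Big(O\Big(k^2\log\frac1\gamma\,\log\frac{R}{\Delta\epsilon}\Big)\Big).$$

### 3.4 Learning with Unknown Noise Bounds

If both bounds are at most $(1-\Delta)/2$, the threshold $1/2$ works. Otherwise only the threshold is missing, and a few expert labels locate it.

**Corollary 2.** Corollary 1 remains true when $\Delta$ is known but the individual bounds are not, provided the learner may request $\lceil\log_2(3/\Delta)\rceil$ clean labels.

This number does not depend on $d$, $\gamma$ or $\epsilon$.

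## 4. Lower Bounds

### 4.1 The Case Where the Link Is Unimodal

The exponent in Corollary 1 is optimal for SQ algorithms, already with $k=2$, $R=1$ and constant $\Delta$.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\gamma,\epsilon\in(0,c)$ satisfy $\log(1/\epsilon)\le\gamma^{-1/20}$ and $\log(1/\gamma)\le\epsilon^{-1/20}$. In dimension $O(\gamma^{-1/5}+\epsilon^{-1/5})$, learning $\gamma$-margin halfspaces to error $\epsilon$ has SQ complexity at least

$$\exp\big(c\log(1/\gamma)\log(1/\epsilon)\big).$$

This holds even when $\rho_{+1}=\rho_{-1}=\lambda(v^\top x)$ for a known unimodal $1$-Lipschitz link $\lambda$ whose values lie within $\epsilon^{1/10}$ of $1/4$.

The hard distribution has two parts. A small part contains all the negative examples, and is arranged so that the centered labels are uncorrelated with low-degree polynomials. The remainder lies where the noise rate is exactly $1/4$. It is shaped to cancel the effect of the small part on the low moments of $X$.

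The same construction shows that some margin condition is necessary.

**Proposition 1.** Without a margin, learning halfspaces in $\mathbb R^d$ to error $d^{-5}$ has SQ complexity $2^{\Omega(\sqrt d)}$, even for a known unimodal $1$-Lipschitz link with values in $[1/5,1/3]$.

### 4.2 The Case Where the Link Is Monotone

Monotonicity does not restore polynomial complexity.

**Proposition 2.** Learning $\epsilon$-margin halfspaces to error $\epsilon$ has SQ complexity $\exp(\Omega(\log^{5/3}(1/\epsilon)))$, even for a known monotone $1$-Lipschitz link with values in $[1/5,1/3]$.

For posterior estimation, the bound is tight in the noise model used by Cheng et al. Let $\sigma(z)=1/(1+e^{-z})$.

**Proposition 3.** Suppose the margin is $\epsilon$, the rates are $\rho_y(x)=\rho_{y\max}\,\sigma(w_y^\top x)$ with $\|w_y\|\le1/\epsilon$, and $\rho_{+1}(X)+\rho_{-1}(X)<1$ almost surely. Estimating $\tilde\eta$ to $L^2$ error $\epsilon$ has SQ complexity $\exp(\Theta(\log^2(1/\epsilon)))$. The lower bound holds with $(\rho_{+1\max},\rho_{-1\max})=(1/2,3/4)$.

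## 5. Conclusion

We have shown that single-index BILN can be removed in quasi-polynomial time for every distribution with a margin, and that the exponent is optimal in the SQ model. The results assume separable clean labels and exactly single-index noise. Two questions about classification remain open. For monotone links, our exponents are $5/3$ and $2$. For the sigmoid link under Assumption 2, we have not excluded a polynomial-time algorithm.

# Supplementary Material

## A. Proofs for Section 3

### A.1 Proof of Lemma 1

*Every update makes progress.* When an update occurs, $\sum_a\operatorname{sgn}(\hat c_a)c_a\ge3\alpha/4$. Before rounding, $\|\tilde\eta-p\|_2^2$ therefore falls by at least

$$2\cdot\frac\alpha2\cdot\frac{3\alpha}4-\frac{\alpha^2}4=\frac{\alpha^2}2.$$

Clipping to $[0,1]$ cannot increase it, and rounding increases it by at most $1/M\le\alpha^2/4$. So the error never increases, and there are at most $M$ updates.

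*Updates are likely while the error exceeds $\epsilon$.* Define

$$\Phi(x)=e^{-S/2}\bigoplus_{j\ge0}\sqrt{S^j/j!}\;\bar x^{\otimes j}.$$

Then

$$2\,\mathbb E_\phi[\phi(x)\phi(x')]=e^{-S\|\bar x-\bar x'\|^2/2}=\langle\Phi(x),\Phi(x')\rangle.$$

A product of $j\le S$ linear forms of norm at most one equals $\langle\vartheta,\Phi(x)\rangle$ for some $\vartheta$ with $\|\vartheta\|\le e^{S/2}\sqrt{j!/S^j}\le e^{S/2}$. Hence $t_a=\langle\vartheta_a,\Phi\rangle$ with $\|\vartheta_a\|\le e^{3S/2}$.

Let $\pi_a=P(p(X)=a)$ and $m_a=\mathbb E[(\tilde\eta(X)-a)\mathbf 1[p(X)=a]\Phi(X)]$. The hypothesis gives $\sum_a\|m_a\|\ge e^{-2S}$. We also have $|c_a|\le\pi_a$ and $\mathbb E_\phi c_a^2=\|m_a\|^2/2$. By Cauchy–Schwarz,

$$\mathbb E_\phi\sum_a|c_a|\ge\sum_{a:\pi_a>0}\frac{\|m_a\|^2}{2\pi_a}\ge\frac{e^{-4S}}2=\frac{5\alpha}2.$$

Since $\sum_a|c_a|\le1$, this sum is at least $5\alpha/4$ with probability at least $\alpha$. In that event an update occurs.

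Split the rounds into $M+1$ equal blocks. If the final error exceeds $\epsilon$, then some block starts with error above $\epsilon$ and contains no update. For each block this has probability at most $\delta/(M+1)$. ∎

### A.2 Proof of Lemma 2

Put $u=w^\top x$, $y=\operatorname{sgn}(u)$, $g_+=1-\rho_{+1}-a$ and $g_-=\rho_{-1}-a$. Then $\tilde\eta-a=g_y$.

*Step 1: the signs of $g_\pm$.* As a function of its index $z=v_{\pm1}^\top x$, each $g_\pm$ is continuous and changes sign at most $k$ times. So it has zeros $z_1,\dots,z_j$, with $0\le j\le k$, such that $\prod_i\frac{z-z_i}2$ or its negative weakly agrees with it in sign. Call this polynomial $q_\pm$. It has degree at most $k$ and weight at most one. The Lipschitz condition gives $|z-z_i|\ge|g_\pm|/R$. Therefore

$$g_\pm q_\pm\ge0,\qquad |q_\pm|\ge\big(|g_\pm|/(2R)\big)^k.\tag{1}$$

Let $\epsilon_0=\beta/8$, $A=\lceil\log(1/\gamma)\rceil$ and $B=\lceil k\log(2R/\epsilon_0)\rceil$. Then $k\le B=O(k^2\log(R/\epsilon))$ and $e^{-B}\le\epsilon_0$. By (1), $|q_\pm|<e^{-B}$ implies $|g_\pm|<\epsilon_0$.

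*Step 2: a polynomial with the right sign away from the zeros.* For positive integers $H,h,n$, consider

$$N(z)=\prod_{0\le j<H/h}\big(e^H(z+e^{-jh})\big)^{2n}.$$

Every $z\in[e^{-H},1]$ lies in $[e^{-(j+1)h},e^{-jh}]$ for one of these $j$. Replacing $z$ by $-z$ multiplies that factor by at most $\tanh(h/2)^{2n}$ and increases no other factor. Hence, on $[e^{-H},1]$,

$$N(z)\ge1,\qquad0\le N(-z)\le\tanh(h/2)^{2n}N(z).$$

Define $N_1$ with $H=4A$ and $N_2$ with $H=4B$. Let $m=\lceil\max(A/B,B/A)\rceil$. For the polynomial with the larger $H$, breaking ties arbitrarily, take $(h,n)=(m,1)$. For the other take $(h,n)=(1,m+2)$.

The ratios $N_i(-z)/N_i(z)$ are then bounded by numbers $\theta_1,\theta_2$ that equal $1-e^{-m}$ and $e^{-m-2}$ in some order. Thus

$$\frac{1-\theta_2}{1+\theta_2}-\theta_1=\frac{1-\theta_1-\theta_2-\theta_1\theta_2}{1+\theta_2}\ge\frac{e^{-m}}4.$$

In either case $\deg N_1=O(B)$ and $\deg N_2=O(A)$. The weight of $N$ is at most $(2e^H)^{\deg N}$, so both weights are $e^{O(AB)}$.

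Put $U(z)=N_2(z)+N_2(-z)$ and $V(z)=N_2(z)-N_2(-z)$, and define

$$T_0=4e^m\big[N_1(u)V(q_+)U(q_-)+N_1(-u)V(q_-)U(q_+)\big].$$

Let $\mathcal W$ be the set where $|u|\ge e^{-4A}$ and $|q_+|,|q_-|\ge e^{-4B}$. On $\mathcal W$,

$$\operatorname{sgn}(q_y)\,T_0\ge4e^mN_1(|u|)U(q_+)U(q_-)\Big(\frac{1-\theta_2}{1+\theta_2}-\theta_1\Big)\ge1.$$

The weight of $T_0$ is at most $e^{C_0AB}$ for an absolute integer $C_0\ge1$.

*Step 3: suppressing the remaining points.* Define

$$T=(e^Au)^{2C_0B}\,(e^Bq_+)^{2C_0A}\,(e^Bq_-)^{2C_0A}\;T_0.$$

On $\mathcal X$, each of the three new factors lies in $[0,e^{2C_0AB}]$. Outside $\mathcal W$, one of them is at most $e^{-6C_0AB}$, so there $|T|\le e^{-C_0AB}\le\epsilon_0$. It follows that $g_yT\ge-\epsilon_0$ on all of $\mathcal X$.

If $|u|\ge\gamma$ and $|q_+|,|q_-|\ge e^{-B}$, all three factors are at least one, and so $g_yT\ge|g_y|$.

*Step 4: the test.* Let $t_a=q_++q_-+T$, which has size $O(AB)$. We have

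$$g_yt_a=|g_y||q_y|+\big(g_yq_{-y}+g_yT\big).$$

By (1), the first term is at least $|g_y|^{k+1}/(2R)^k$. For the bracket there are three cases.

- If $|u|<\gamma$, it is at least $-1-\epsilon_0$.
- If $|q_+|<e^{-B}$ or $|q_-|<e^{-B}$, then $|g_yq_{-y}|\le\epsilon_0$, so it is at least $-2\epsilon_0$.
- Otherwise it is at least $-|g_y|+|g_y|=0$.

Since $2\epsilon_0=\beta/4$, the lemma follows. ∎

### A.3 Proofs of Theorem 1 and Corollaries 1 and 2

**Theorem 1.** If $\|\tilde\eta-p\|_2>\epsilon$, Jensen's inequality gives $\mathbb E|\tilde\eta-p|^{k+1}\ge\epsilon^{k+1}$. By Lemma 2,

$$\mathbb E[(\tilde\eta-p)\,t_p]\ge\beta-\beta/4-\beta/4=\beta/2.$$

For $C$ large enough, $\beta/2\ge e^{-S/2}$ and every $t_a$ has size at most $S$. Apply Lemma 1. ∎

**Corollary 1.** Apply Theorem 1 with accuracy $\Delta\sqrt\epsilon/2$, and return $\operatorname{sgn}(\hat\eta-\theta^*)$. An error at $x$ requires $|\hat\eta(x)-\tilde\eta(x)|\ge\Delta/2$. By Markov's inequality this has probability at most $\epsilon$. ∎

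**Corollary 2.** Let $\Theta$ consist of the multiples of $\Delta/2$ in $[0,1]$, so that $|\Theta|\le3/\Delta$. Some $\theta^\circ\in\Theta$ is within $\Delta/4$ of $\theta^*$. Take $\delta=1/40$ and $n=\lceil\epsilon^{-1}\log(|\Theta|/\delta)\rceil$, and estimate $\tilde\eta$ to accuracy $\frac\Delta4\sqrt{\delta/n}$. With samples, this step fails with probability at most $2\delta$.

The classifier $\operatorname{sgn}(\hat\eta-\theta^\circ)$ then has error at most $\delta/n$. With probability at least $1-\delta$, it labels $n$ fresh points correctly. The thresholds in $\Theta$ induce at most $|\Theta|$ nested labelings of those points, so binary search finds the true labeling with $\lceil\log_2|\Theta|\rceil$ clean labels.

Return a threshold that induces it. The probability that some threshold with error above $\epsilon$ is correct on all $n$ points is at most $|\Theta|e^{-\epsilon n}\le\delta$. ∎

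## B. Proofs for Section 4

Let $\mathcal P_{r,s}$ be the space of bivariate polynomials of degree at most $r$ in the first variable and at most $s$ in the second, where $r,s\ge1$. A signed measure *annihilates* this space if every member integrates to zero.

### B.1 Three Lemmas

The first lemma supplies the small part of the hard distribution.

**Lemma 3.** Let $A,B>0$ satisfy $5r+10rs/B\le A$ or $5s+10rs/A\le B$. On

$$\Omega=\{(\xi,\zeta):e^{-A}\le|\xi|\le1,\ e^{-B}\le|\zeta|\le1\}$$

there is a nonzero, finitely supported signed measure $\mu$ that annihilates $\mathcal P_{r,s}$, is nonnegative on $\{\xi>0,\zeta>0\}$, and is nonpositive elsewhere.

*Proof.* By symmetry, assume the first inequality. Let $\chi=1$ on the positive quadrant and $\chi=-1$ elsewhere. It suffices to show that the origin is a convex combination of the vectors $\chi(\xi,\zeta)(\xi^i\zeta^j)_{i\le r,\,j\le s}$ with $(\xi,\zeta)\in\Omega$. These vectors form a compact set. If the claim fails, separation gives a polynomial $P=\sum_i\xi^iP_i(\zeta)\in\mathcal P_{r,s}$ with $\chi P>0$ on $\Omega$.

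Set $\theta=e^{-5s/B}$, $T=8/\theta$ and $\xi_j=T^{2j-2r}$ for $0\le j\le r$. The hypothesis gives $\xi_j\in[e^{-A},1]$.

The matrix $K_{ij}=T^{-(i-j)^2}$, $0\le i,j\le r$, has unit diagonal and off-diagonal row sums at most $2/(T-1)\le2\theta/7$. For any $b\in\{\theta,1\}^{r+1}$, the solution of $Kc=b$ therefore satisfies $\|c-b\|_\infty\le2\theta/5$. In particular, its entries are positive. Moreover,

$$\sum_jc_jT^{-j^2}\xi_j^{\,i}=T^{i^2-2ri}\,b_i.$$

Let $U$ and $V$ be the sums of $T^{i^2-2ri}P_i$ over even and odd $i$, respectively. Take the two alternating choices of $b$. They show that $U+\theta V$ and $\theta U+V$ are positive combinations of the $P(\xi_j,\cdot)$. Likewise, $U-\theta V$ and $\theta U-V$ are positive combinations of the $P(-\xi_j,\cdot)$. The sign pattern of $P$ now gives, for $\zeta\in[e^{-B},1]$,

$$|U(\zeta)|<\theta V(\zeta),\qquad|V(-\zeta)|<-\theta U(-\zeta).$$

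Thus $U$ and $V$ are nonzero polynomials of degree at most $s$, and

$$\int_{e^{-B}}^1\log\left|\frac{U(\zeta)V(-\zeta)}{U(-\zeta)V(\zeta)}\right|\frac{d\zeta}\zeta\le2B\log\theta=-10s.$$

We bound this integral from below by Newman's argument. After factoring $U$ and $V$, the logarithm is a sum of at most $2s$ terms $\log\big|\frac{\zeta-z}{\zeta+z}\big|$ with $z\in\mathbb C\setminus\{0\}$. Each is at least $\log\big|\frac{\zeta-|z|}{\zeta+|z|}\big|$. This last function is nonpositive, and its integral against $d\zeta/\zeta$ over $(0,\infty)$ is $-\pi^2/2$. So the displayed integral is at least $-\pi^2s>-10s$, a contradiction. ∎

The second lemma lets us repair the moments of the features.

**Lemma 4.** There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $\nu$ be the law of one coordinate of a uniform unit vector in $\mathbb R^n$, $n\ge4$. Put $b=n^{-1/2}$ and $a=c_0b/r^2$.

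1. There is a probability measure $\nu'$ on $\{|t|>a\}$ that equals $\nu$ outside $[-b,b]$ and has the same moments as $\nu$ up to degree $r$.
2. For every $|t|\le a$ there is a function $H_t$, vanishing outside $[-b,b]$, with $|H_t|\le r^2/c_0$ and $\int PH_t\,d\nu'=P(t)$ whenever $\deg P\le r$.

*Proof.* The density of $\nu$ is proportional to $(1-t^2)^{(n-3)/2}$. On $[-b,b]$ it lies between $c_1/b$ and $c_2/b$ for absolute constants $c_1,c_2>0$.

Let $J=\{a<|t|\le b\}$. Let $\deg P\le r$ and $m=\max_{[-b,b]}|P|$. Markov's derivative inequality gives $|P'|\le r^2m/b$ on $[-b,b]$, so $|P|\ge m/2$ on a subinterval of length $b/(2r^2)$. At least half of that subinterval lies in $J$. Hence

$$m\le\frac{8r^2}{b}\int_J|P(t)|\,dt.$$

By Hahn–Banach, for every probability measure $\omega$ on $[-a,a]$ there is a function $h_\omega$ on $J$ with $|h_\omega|\le8r^2/b$ and $\int_JPh_\omega\,dt=\int P\,d\omega$ for all such $P$.

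Take $\omega$ to be $\nu$ conditioned on $[-a,a]$. Obtain $\nu'$ from $\nu$ by deleting the mass on $[-a,a]$ and adding the density $\nu([-a,a])\,h_\omega$ on $J$. This preserves the moments up to degree $r$. The added density has absolute value at most $16c_0c_2/b$, which is at most $c_1/(2b)$ for small $c_0$. Thus $\nu'$ has density at least $c_1/(2b)$ on $J$.

Finally, let $H_t$ be $h_{\delta_t}$ divided by this density. Then $|H_t|\le16r^2/c_1\le r^2/c_0$ for small $c_0$. ∎

The third lemma turns moment matching into an SQ bound. Let $\nu_1,\nu_2$ be the coordinate laws in dimensions $n_1,n_2\ge4$. Fix a probability measure $\Pi$ on $[-1,1]^2$ and a function $g$ on $[-1,1]^2$ with values in $[-3/4,1/4]$. For a pair of unit vectors $e=(e_1,e_2)$, define a distribution $P_e$ as follows.

1. Draw $(t_1,t_2)\sim\Pi$.
2. Draw independent unit vectors $z_i\in\mathbb R^{n_i}$, uniform subject to $e_i^\top z_i=t_i$.
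3. Draw $Z\in\{0,1\}$ with mean $3/4+g(t_1,t_2)$.

Under the null distribution $P_0$, the variables $z_1,z_2,Z$ are independent, the $z_i$ are uniform unit vectors, and $Z$ has mean $3/4$.

**Lemma 5.** Suppose $\Pi-\nu_1\otimes\nu_2$ and $g\Pi$ both annihilate $\mathcal P_{r,s}$. Suppose that $\Lambda\le10^{-6}$ is at least both

$$2^{r/2}\!\int|t_1|^r\,d\Pi+(4r/n_1)^{r/2}\qquad\text{and}\qquad2^{s/2}\!\int|t_2|^s\,d\Pi+(4s/n_2)^{s/2}.$$

Put $Q=\Lambda^{-1/2}$ and fix at most $Q+1$ queries. For uniformly random $e$, with probability at least $0.9$, each query has means under $P_e$ and $P_0$ that differ by at most $1/(2Q)$.

*Proof.* Let $(\mathcal R_tf)(e)$ be the average of $f(z_1,z_2)$ subject to $e_i^\top z_i=t_i$. By Jensen's inequality, $\mathcal R_t$ is a contraction on $L^2$ of the product of spheres. By the Funk–Hecke formula, it multiplies a product of spherical harmonics of degrees $i$ and $j$ by $G^{(1)}_i(t_1)G^{(2)}_j(t_2)$. Here $G^{(l)}_i$ is the degree-$i$ orthogonal polynomial of $\nu_l$, normalized to equal one at $1$.

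Write a query as $\varphi=\varphi_0+(Z-3/4)\varphi_1$, where $\varphi_0,\varphi_1$ depend only on $(z_1,z_2)$, with $|\varphi_0|\le1$ and $|\varphi_1|\le2$. As a function of $e$, the difference of its means is

$$\Big(\int\mathcal R_t\varphi_0\,d\Pi-\mathbb E_{P_0}\varphi_0\Big)+\int g(t)\,\mathcal R_t\varphi_1\,d\Pi.$$

By hypothesis, both operators here vanish on all harmonics with $i\le r$ and $j\le s$.

For the other harmonics we use Laplace's formula

$$G_i^{(1)}(t)=\mathbb E\big(t+\sqrt{-1}\sqrt{1-t^2}\,W\big)^i,$$

where $W$ is a coordinate of a uniform unit vector in $\mathbb R^{n_1-1}$. The quantity in parentheses has modulus at most one. In dimension $n$, such a coordinate has $2r$-th moment at most $(2r-1)!!/n^r\le(r/n)^r$. So for $i>r$,

$$|G_i^{(1)}(t)|\le\mathbb E(t^2+W^2)^{r/2}\le2^{r/2}|t|^r+(4r/n_1)^{r/2}.$$

The same argument applies when $j>s$, and always $|G_i^{(l)}|\le1$. Both operators therefore have norm at most $\Lambda$, and the difference of means has $L^2$ norm at most $3\Lambda$.

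By Chebyshev's inequality and a union bound, the failure probability is at most $(Q+1)\cdot36Q^2\Lambda^2\le72\Lambda^{1/2}<0.1$. ∎

### B.2 Proof of Theorem 2

*The instance.* Fix $r,s,A,B$ as in Lemma 3 and dimensions $n_1,n_2$. Apply Lemma 4 to $(n_1,r)$ and to $(n_2,s)$, obtaining $a_i$, $\nu_i'$ and $H^{(i)}_t$ for $i=1,2$. Use the unit feature vector

$$x=(z_1z_1^\top,\ z_2z_2^\top,\ 1)/\sqrt3,$$

so that $t_1^2$, $t_2^2$ and constants are linear in $x$. Define

$$h^*=\operatorname{sgn}\Big(t_1^2-\frac{a_1^2}4\Big),\qquad\rho_{\pm1}=\frac14+\frac12\psi(t_2^2),\qquad\psi(z)=\min\Big\{z-\frac{a_2^2}4,\ (a_2^2-z)_+\Big\},$$

with $\psi$ extended as a constant to $z<0$. The noise rate is a unimodal $1$-Lipschitz function of the unit-norm index $t_2^2/\sqrt3$. It differs from $1/4$ by at most $a_2^2\le1/n_2$. Put $g=\tilde\eta-3/4$.

Place the set $\Omega$ of Lemma 3 in the $(t_1,t_2)$ plane by

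$$t_1=a_1(2+\xi)/4,\qquad t_2=a_2(2-\zeta)/4.$$

This change of variables preserves $\mathcal P_{r,s}$. On $\Omega$ we have $t_1^2-a_1^2/4=a_1^2\xi(4+\xi)/16$, so $h^*=\operatorname{sgn}\xi$. Also,

$$g=a_2^2\zeta(4-\zeta)/32\quad\text{if }\xi>0,\qquad g\le-1/4\quad\text{if }\xi<0.$$

Thus $g$ has the sign pattern of $\mu$, and $\mu/g$ normalizes to a probability measure $\pi$.

With $\kappa=c_0^2/(rs)^2$, set

$$\Pi=\Big(1-\kappa\int H^{(1)}_{t_1}\otimes H^{(2)}_{t_2}\,d\pi(t)\Big)\,\nu_1'\otimes\nu_2'+\kappa\pi.\tag{2}$$

By Lemma 4, the bracket is nonnegative and $\Pi$ agrees with $\nu_1\otimes\nu_2$ on $\mathcal P_{r,s}$. In particular, $\Pi$ is a probability measure.

Call the first term of (2) the *bulk*. There $|t_i|>a_i$, so $h^*=+1$, the noise rate is $1/4$, and $g=0$. Hence $g\Pi$ is a multiple of $\mu$ and annihilates $\mathcal P_{r,s}$.

The first marginal of $\Pi$ equals $\nu_1$ outside $[-n_1^{-1/2},n_1^{-1/2}]$, which gives $\int|t_1|^rd\Pi\le2(r/n_1)^{r/2}$. The second marginal is similar. So Lemma 5 applies with

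$$\Lambda=3\max\big\{(4r/n_1)^{r/2},\ (4s/n_2)^{s/2}\big\},\tag{3}$$

provided this is at most $10^{-6}$.

*Margin and negative mass.* The margin is at least $3a_1^2e^{-A}/32$. Since $\int\zeta g\,d\pi=0$,

$$\frac3{32}a_2^2e^{-2B}\,\pi(\xi>0)\le\int_{\xi>0}\zeta g\,d\pi\le\pi(\xi<0).$$

It follows that

$$p_-:=P(Y=-1)\ge\kappa a_2^2e^{-2B}/12.\tag{4}$$

*Hardness.* Suppose $p_-\ge8\epsilon$ and $1/Q<\epsilon$. Fix the random bits of an algorithm making at most $Q$ queries, and answer each query by its $P_0$-mean. The queries and the output $h$ then do not depend on $e$. Add the query $\mathbf 1[h=-1](Z-3/4)$, whose $P_0$-mean is zero.

By Lemma 5, with probability at least $0.9$ over $e$, all answers are valid for $P_e$ and the added query has $P_e$-mean greater than $-\epsilon$. But $\operatorname{err}(h)\le\epsilon$ would force this mean to be at most

$$\mathbb E\big[\mathbf 1[Y=-1]\,g\big]+\epsilon\le-p_-/4+\epsilon\le-\epsilon.$$

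Consider the oracle that returns the $P_0$-mean whenever it is valid. Averaging over the random bits, there is an $e$ for which the algorithm fails against this oracle with probability at least $0.9$. So the SQ complexity is at least $Q=\Lambda^{-1/2}$.

*Parameters.* Take

$$A=\tfrac1{10}\log\tfrac1\gamma,\quad B=\tfrac1{10}\log\tfrac1\epsilon,\quad r=\lfloor B/10\rfloor,\quad s=\lfloor A/10\rfloor,\quad n_1=\lceil e^A\rceil,\quad n_2=\lceil e^B\rceil.$$

The first condition of Lemma 3 holds if $A\ge B$, and the second holds otherwise. The assumptions on $\gamma$ and $\epsilon$ give $4r\le\gamma^{-1/20}\le\sqrt{n_1}$ and $4s\le\epsilon^{-1/20}\le\sqrt{n_2}$. By (3), $\Lambda=e^{-\Omega(AB)}$.

The margin is $\Omega(n_1^{-1}r^{-4}e^{-A})=\Omega(\gamma^{0.4})$. By (4),

$$p_-=\Omega(r^{-2}s^{-6}n_2^{-1}e^{-2B})=\Omega\big(\epsilon^{0.6}/\log^2(1/\epsilon)\big).$$

When $\gamma$ and $\epsilon$ are below a small absolute constant, the margin exceeds $\gamma$, and we have $p_-\ge8\epsilon$, $\Lambda\le10^{-6}$ and $1/Q<\epsilon$. The dimension is $n_1^2+n_2^2+1$, as claimed. ∎

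### B.3 Proof of Proposition 1

Use the construction of B.2, padded with zero coordinates, with

$$n_1=n_2=n=\big\lfloor\sqrt{(d-1)/2}\big\rfloor,\qquad r=s=\lfloor n/16\rfloor,\qquad B=1,\qquad A=15r^2.$$

Lemma 3 applies. By (3), $\Lambda\le3\cdot2^{-r}$. By (4), $p_-=\Omega(n^{-9})$, which exceeds $8d^{-5}$ for large $d$. The hardness argument of B.2 gives the claim. ∎

### B.4 Proof of Proposition 2

Let $L=\log(1/\epsilon)$ be large. For a small absolute constant $c'>0$, take

$$A=L/10,\qquad B=L^{1/3},\qquad r=s=\lfloor c'L^{2/3}\rfloor,\qquad n_1=n_2=n=\lceil e^A\rceil.$$

Lemma 3 applies. Keep the target and the first coordinate of B.2, so that the margin exceeds $\epsilon$. Use the features $x=(z_1z_1^\top,z_2,1)/\sqrt3$.

Replace $\nu_2'$ by the $(s+1)$-point Gauss quadrature of $\nu_2$, which is exact up to degree $2s+1$. The orthonormal polynomials $f_j$ of $\nu_2$ satisfy $tf_j=\alpha_{j+1}f_{j+1}+\alpha_jf_{j-1}$, where

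$$\alpha_j^2=\frac{j(j+n-3)}{(2j+n-2)(2j+n-4)}\in\Big[\frac1{2n},\frac sn\Big]\qquad(1\le j\le s).$$

The quadrature nodes are the eigenvalues of the corresponding Jacobi matrix, so they lie in $[-\ell,\ell]$ with $\ell=2\sqrt{s/n}$.

Place $\Omega$ by $t_2=2\ell e^B\zeta$, so that $2\ell\le|t_2|\le2\ell e^B<1$ on it. For $|t|\le2\ell e^B$ and $j\le s$, the recurrence gives $|f_j(t)|\le(C_1\sqrt s\,e^B)^j$ with $C_1$ absolute. The function $H^{(2)}_t=\sum_{j\le s}f_j(t)f_j$ satisfies $\int PH^{(2)}_t\,d\nu_2'=P(t)$ for $\deg P\le s$. On the nodes it is bounded in absolute value by $e^{O(sB)}=e^{O(c'L)}$. So for small $c'$, formula (2) defines a moment-matching probability measure with $\kappa=\epsilon^{1/10}$.

Use the monotone noise rate

$$\rho_{\pm1}=\frac14-\frac1{20}\operatorname{sgn}(t_2)(|t_2|-\ell)_+,$$

extended as a constant beyond $t_2=\pm1$. Again $g=0$ on the bulk, and $g$ has the sign pattern of $\mu$ on $\Omega$. Define $\pi$ from $\mu/g$ as before. Where $\xi>0$ we have $\zeta g\ge\ell e^{-B}/20$, so the argument for (4) gives $p_-=\Omega(\kappa\ell e^{-B})\ge8\epsilon$.

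Since $|t_2|\le2\ell e^B=e^{-\Omega(L)}$ under $\Pi$, Lemma 5 applies with $\Lambda=e^{-\Omega(sL)}=e^{-\Omega(L^{5/3})}$. The hardness argument of B.2 completes the proof. ∎

### B.5 Proof of Proposition 3

The upper bound is Theorem 1 with $k=1$, $R=1/\epsilon$ and $\gamma=\epsilon$.

For the lower bound, use the features and parameters of B.2 with $\gamma=\epsilon$. Place $\Omega$ by $t_1=a_1(2-\xi)/4$ and $t_2=a_2(2+\zeta)/4$. Set

$$h^*=\operatorname{sgn}\Big(\frac{a_1^2}4-t_1^2\Big),\qquad\rho_{+1}=\frac12\,\sigma\Big(\frac{a_2^2}4-t_2^2\Big),\qquad\rho_{-1}=\frac34\,\sigma\Big(\frac{t_1^2-3a_1^2/4}{2\epsilon}\Big).$$

Both sigmoid weight vectors have norm at most $1/\epsilon$, and the margin bound is unchanged.

On $\Omega$ we have $h^*=\operatorname{sgn}\xi$ and $\rho_{-1}\le3/8$. Where $\xi>0$, we have $\zeta g=\Omega(a_2^2\zeta^2)$. Where $\xi<0$, we have $g\le-3/8$. So we can define $\pi$ and $\Pi$ as before. The argument for (4) gives $\kappa\pi(\xi<0)=\Omega(\epsilon^{0.7})$, and hence $\|g\|_2^2=\Omega(\epsilon^{0.7})$.

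On the bulk, $h^*=-1$ and $\rho_{+1}<1/4$. Thus $\rho_{+1}+\rho_{-1}<1$ on both parts of $\Pi$. On the bulk we also have

$$|g|\le\exp\big(-a_1^2/(8\epsilon)\big)=\exp\big(-\Omega(\epsilon^{-0.7})\big).$$

Replacing $g$ by zero there changes the mean of any query by less than $1/(2Q)$, and Lemma 5 applies to the modified distribution. Its conclusion therefore holds for the true distribution with $1/Q$ in place of $1/(2Q)$.

Simulate the algorithm under $P_0$ as in B.2, and clip its output $\hat\eta$ to $[0,1]$. Add the query $(\hat\eta-3/4)(Z-3/4)$, whose $P_0$-mean is zero. If $\|\hat\eta-\tilde\eta\|_2\le\epsilon$, its true mean is at least $\|g\|_2^2-\epsilon>\epsilon>1/Q$. So the algorithm fails with probability at least $0.9$ for some $e$, and $Q=\exp(\Omega(\log^2(1/\epsilon)))$. ∎
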